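# On the Size of the Classes Q and Q₀ in the Linear Complementarity Problem: The Threshold for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be an $n\times n$ matrix of independent normal entries with variance 1 and bounded mean $\mu$. We prove that, as $n\to\infty$, (a) if $\mu\ge C/\sqrt n$, then $M$ is a Q-matrix with probability tending to one, and $2n(n+1)$ of its complementary cones already cover $R^n$; (b) if $\mu\le c/\sqrt n$, then with probability tending to one $M$ is not even a $Q_0$-matrix; and (c) if $\mu=0$, the classes $Q$ and $Q_0$ both have probability $e^{-\Theta(n)}$. Here $c$ and $C$ are positive constants depending only on the bound for $|\mu|$.

**Keywords.** Linear complementarity problem, Q-matrices, $Q_0$-matrices, random matrices, complementary cones.

## 1. Introduction

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem LCP$(q,M)$ asks for $w,z$ with

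$$w=q+Mz,\qquad w\ge0,\quad z\ge0,\qquad w^Tz=0. \tag{1}$$

Write $K(M)$ for the set of $q$ for which (1) is solvable. The class $Q_0$ consists of the matrices for which $K(M)$ is convex, and $Q$ of those for which $K(M)=R^n$.

Much of the existence theory for (1) consists of finding subclasses of $Q$ and $Q_0$ (Eaves [5]; Cottle, Pang and Stone [2]). Danao [4] describes $Q_0$ as a large class and adds to it the semimonotone class $L^*$. He shows that an $L^*$-matrix that is not strictly semimonotone has a positive null vector, and that its $K(M)$ is a halfspace. These results do not say how large $Q_0$ is, or whether a matrix without special structure should be expected to belong to it. We answer both questions for Gaussian matrices.

**Theorem 1.1.** Fix $\mu_0>0$, and let the entries of $M$ be independent $N(\mu,1)$ variables. There are positive constants $c,C,C_*$, depending only on $\mu_0$, such that the following hold for all large $n$.

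(a) If $C_*/\sqrt n\le\mu\le\mu_0$, then with probability at least $1-C/n$, the space $R^n$ is the union of at most $2n(n+1)$ complementary cones. In particular, $M\in Q$.

(b) If $-\mu_0\le\mu\le c/\sqrt n$, then $P(M\in Q)\le e^{-cn}$ and $P(M\in Q_0)\le3/n$.

(c) If $\mu=0$, then $e^{-Cn}\le P(M\in Q)\le P(M\in Q_0)\le e^{-cn}$.

Thus a centered Gaussian matrix is almost never in $Q_0$, but it almost always enters $Q$ when $C_*/\sqrt n$ is added to every entry. About half of its diagonal entries are then negative, so it is far from semimonotone. The theorem determines the order of the threshold. We do not prove that there is a single critical constant, and we treat only normal entries.

Part (a) uses an approximate form of Danao's halfspace. If the generators of a complementary cone are nearly positively dependent, and otherwise well conditioned, then the cone is nearly a halfspace. We show that there are many such cones and that their normals positively span $R^n$.

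Earlier probabilistic work concerns single problems or rays of problems. Megiddo [8] estimates the expected number of complementary cones met by a random ray. For random games, McLennan and Berg [7] count equilibria in expectation, and Bárány, Vempala and Vetta [1] find equilibria of small support. Ros et al. [10] count the typical equilibria of random Lotka–Volterra systems by the replica method. Feasibility for every $q$ means that the game $M$ has positive value, which has probability $1/2$ when $\mu=0$ (Cover [3]). We know of no earlier threshold theorem for solvability for all $q$ at once. The method of adding one constraint at a time in Section 5 comes from work on the perceptron (Talagrand [11]; Nakajima and Sun [9]).

## 2. Further Definitions and Notations

We write $\mathbf 1$ for the vector of ones, $e_l$ for the unit vectors, $|\cdot|$ for the Euclidean norm, $M_{AB}$ for a submatrix, and $M_{AB}^+$ for its pseudoinverse. Pos$[\,\cdot\,]$ is the cone generated by the columns of a matrix. The complementary cone of an index set $B$ is generated by the $-M_{\cdot l}$ with $l\in B$ and the $e_l$ with $l\notin B$. A matrix is in $Q_0$ iff $K(M)=\mathrm{Pos}[I,-M]$ (see [5]).

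Throughout, $M=G+\mu\mathbf 1\mathbf 1^T$ with $G$ standard Gaussian, and $n$ is large. The constants $c,C>0$ may change from line to line and depend only on $\mu_0$. We use the following standard facts.

**Change of mean.** By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies

$$P_{\mu'}(\mathcal A)\le P_\mu(\mathcal A)^{1/2}\,e^{n^2(\mu-\mu')^2/2}. \tag{2}$$

**Normal pairs.** Let $\phi,\Phi$ be the standard normal density and distribution function. Let $\phi_r$ be the density of a standard normal pair with correlation $r\in[0,1)$. Then

$$\frac{\phi_r(h,h')}{\phi(h)\phi(h')}\le\frac1{\sqrt{1-r^2}}\exp\frac{r(h^2+h'^2)}{2(1+r)}. \tag{3}$$

The covariance of the indicators of $h\ge b$ and $h'\ge b'$ is $\int_0^r\phi_s(b,b')\,ds$.

**Hermite polynomials.** The orthonormal Hermite polynomials satisfy $EH_d(h)H_d(h')=r^d$ for such a pair, and $\int_b^\infty H_d\phi=H_{d-1}(b)\phi(b)/\sqrt d$. Also $|H_d(h)|\le Ce^{h^2/4}$ for all $h$, and $|H_d(h)|\le(2|h|)^d$ for $|h|\ge5$.

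**Cartan's estimate.** Let $h$ be holomorphic with $|h|\le1$ on the annulus $1/2<|\zeta|<2$. If $\max_{|\zeta|=1}|h|\ge e^{-s}$ with $s\ge1$, then

$$\text{length}\{\zeta:|\zeta|=1,\ |h(\zeta)|\le e^{-u}\}\le Ce^{-cu/s}. \tag{4}$$

This is the minimum modulus estimate of [6, Lecture 11], applied along a fixed chain of discs.

## 3. The Matrices Below the Threshold

**Theorem 3.1.** There is $c>0$ such that, for $\mu\le c/\sqrt n$, the LCP$(-\mathbf 1,M)$ is solvable with probability at most $e^{-cn}$.

*Proof:* Call this event $\mathcal A$. If $z$ solves the problem for $M$ and $s\ge0$, then $z/(1+s\mathbf 1^Tz)$ solves it for $M+s\mathbf 1\mathbf 1^T$. Hence $P_\mu(\mathcal A)$ is nondecreasing in $\mu$.

Take $\mu=-t/\sqrt n$ with $0<t\le1$. Suppose that a solution has support $J$, with $|J|=m\ge1$. Then $G_{JJ}z_J$ is a positive multiple of $\mathbf 1$. So $\hat z=z_J/|z|$ is the direction of $G_{JJ}^{-1}\mathbf 1$, which is uniform on the sphere. We need $\hat z>0$, and $G_{lJ}\hat z>t\|\hat z\|_1/\sqrt n$ for all $l\notin J$. The probability of this is

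$$2^{-m}\,E\,\Phi(-t\|\hat z\|_1/\sqrt n)^{n-m}\le2^{-n}.$$

The sets $J$ with $m\notin[n/3,2n/3]$ therefore contribute at most $e^{-cn}$. For the other sets, $\|\hat z\|_1\ge c\sqrt n$ except with probability $e^{-cn}$, so each contributes at most $2^{-n}(e^{-cn}+e^{-ctn})$. Thus $P_\mu(\mathcal A)\le3e^{-ctn}$. By (2),

$$P_{t/\sqrt n}(\mathcal A)\le2e^{-ctn/2+2t^2n}.$$

Choose $t$ to be a small constant. □

**Theorem 3.2.** If $|\mu|\le\mu_0$, then $P(M\in Q_0\setminus Q)\le2/n+e^{-cn}$. If $\mu=0$, this probability is at most $e^{-cn}$.

*Proof:* Almost surely any $n$ columns of $[I,-M]$ are independent. A facet of Pos$[I,-M]$ then contains exactly $n-1$ columns. These are the $e_l$ with $l\notin T$ and the $-M_{\cdot l}$ with $l\in U$, where $T$ is the support of the normal $y\ge0$ and $|U|=|T|-1$. Put $t=|T|$.

If $M\in Q_0\setminus Q$, there is a facet, and every facet has a relative interior point in a complementary cone. That cone must use all $n-1$ columns of the facet. Hence $U\subseteq T$ for every facet.

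When facets exist, select one by a rule that depends only on the unordered set of columns of $M$. Given that set, $U$ is a uniform $(t-1)$-subset. So $U\subseteq T$ has conditional probability $t/\binom n{t-1}$. This is at most $2/n$ for $2\le t\le0.95n$, and at most $e^{-cn}$ for $0.05n\le t\le0.95n$.

A facet with $t=1$ requires a nonpositive row, which has probability at most $n\Phi(\mu_0)^n$.

For given $T,U$ with $t>0.95n$, the positive vector $y_T$ is orthogonal to the differences of the columns of $G_{TU}$. It therefore lies in a uniformly random plane in $R^T$. Such a plane meets the open positive orthant with probability $2t2^{-t}$. The sum of $\binom nt\binom n{t-1}2t2^{-t}$ over these $t$ is at most $e^{-cn}$.

Finally, if $\mu=0$, a given pair $T,U$ defines a facet with probability $2^{-n}$. So facets with $t<0.05n$ exist with probability at most $e^{-cn}$. □

These two theorems prove Theorem 1.1(b) and the upper bound in (c).

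## 4. Complementary Cones That Are Nearly Halfspaces

From now on $C_*/\sqrt n\le\mu\le\mu_0$. Let $k$ be the least positive integer such that $\gamma=\mu\sqrt{27k/28}$ satisfies $k\gamma e^{\gamma^2/2}\ge n$. Put $\delta=k/n$. The definition of $k$ gives

$$1/\gamma\le\delta e^{\gamma^2/2}\le C/\gamma,\qquad\gamma^2\le Ck,\qquad n\le e^{Ck}. \tag{5}$$

Also $\gamma^3e^{\gamma^2/2}\ge27C_*^2/28$, so a large $C_*$ makes $\gamma$ large and $\delta$ small. Set

$$\varepsilon=e^{-Dk},\qquad\theta=\varepsilon^{1/2},\qquad\lambda=e^{-C_0k},\qquad\Lambda=n^5/\lambda,$$

where $C_0$ is the constant of Theorem 5.1.

The constants $c,C,C_0$ do not depend on $D$ or $C_*$. We choose $D$ large, then $C_*$ large, and then $n$ large. By (5), each factor $n^C$, $\Lambda^C$ or $e^{Ck}$ that occurs below is then at most $\varepsilon^{-1/100}$.

**Definition 4.1.** Let $B$ be an index set, $a\in B$, and $A=B\setminus\{a\}$. A vector $x$ supported on $B$, with $x_l\ge\theta$ for $l\in B$, is a *witness of sign* $s\in\{1,-1\}$ if

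$$|(Mx)_l|\le\varepsilon^2\ \ (l\in A),\qquad\varepsilon\le s(Mx)_a\le2\varepsilon,\qquad(Mx)_l\ge\theta\ \ (l\notin B). \tag{6}$$

It is *regular* if $M_{AB}$ has full row rank and $\|M_{AB}^+\|\le\Lambda$. In that case let $u(q)=M_{AB}^+q_A$, extended by zeros, and define its *normal* $y$ by

$$y^Tq=q_a-(Mu(q))_a\qquad(q\in R^n).$$

The normal depends only on $M$, $B$ and $a$.

**Lemma 4.1.** Suppose that the entries of $M$ are at most $n$ in absolute value, and let $x$ be a regular witness of sign $s$. Then the complementary cone of $B$ contains every unit vector $q$ with $-s\,y^Tq\ge\varepsilon^{1/3}$.

*Proof:* Put $\hat x=x-u(Mx)$. Then $(M\hat x)_A=0$. The entries of $\hat x$ on $B$, and those of $M\hat x$ off $B$, are at least $\theta/2$. The number $\sigma=(M\hat x)_a$ satisfies $0<s\sigma\le3\varepsilon$.

Let $t=-y^Tq/\sigma\ge\varepsilon^{-2/3}/3$, and put $z=t\hat x-u(q)$ and $w=q+Mz$. Then $w_B=0$, and $z$ is supported on $B$. Since $t\theta/2\ge\varepsilon^{-1/6}/6>1+n^2\Lambda$, both $z$ and $w$ are nonnegative. □

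## 5. The Abundance of Witnesses

Partition the indices into $S_0,S_1,\dots,S_{20}$, with $|S_j|=\lfloor n/40\rfloor$ for $j\ge1$. Call $(a,i)$ *admissible* if $i\in S_j$ and $a\notin S_j$ for some $j\ge1$. Fix such a pair.

For $S\subseteq S_j\setminus\{i\}$ with $|S|\ge n/4000$, let $\pi_S$ be the law of the following vector $v$. Its support $J$ is a uniform $k$-subset of $S$, and $v_J$ is uniform on

$$Z=\Big\{v_J\in[1,2]^J:\ \Big|\sum v_l-3k/2\Big|\le1,\ \ \Big|\sum v_l^2-7k/3\Big|\le1\Big\}.$$

By the local central limit theorem, $Z$ has volume at least $c/k$. To $v$ we associate

$$x=v+\theta(e_a+e_i),\qquad B=J\cup\{a,i\}.$$

Let $W^\pm$ be the random set of $v$ for which $x$ is a witness of sign $\pm1$. Define the deterministic measure

$$\nu(dv)=\pi_{S_j\setminus\{i\}}(dv)\big/P(v\in W^+),$$

so that $E\nu(W^+)=1$.

**Theorem 5.1.** There is $C_0$, depending only on $\mu_0$, such that $P(\nu(W^+)<e^{-C_0k})\le Cn^{-3}$.

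Throughout this section we condition on columns $a$ and $i$. We assume that their entries are at most $n$ in absolute value, which fails with probability at most $e^{-cn^2}$. The conditioning changes the probability of each row condition in (6) by a factor $1+O(\theta n^2)$. It therefore changes $P(v\in W^+)$ by a factor between $1/2$ and $2$.

Let $F_l(v)$ be the indicator of the condition on row $l$ in (6), with $s=1$, divided by its conditional probability. It is a function of the standard normal variable $h=(Gv)_l/|v|$.

- If $l\in B$, we call the row *tight*. Its condition puts $h$ in an interval of length at least $\varepsilon^2/n$.
- Otherwise we call the row *free*. Its condition has the form $h\ge b$.

By the definition of $Z$, all the endpoints are negative and have square $\gamma^2+O(1)$. By (5), a free condition fails with probability at most $C\delta$, and the condition on row $a$ holds with probability at least $c\varepsilon/n$.

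For two vectors $v,v'$ put $m=|J\cap J'|$ and $r=v^Tv'/(|v||v'|)$. Then $0\le r\le4m/k$.

**Lemma 5.1.** For any set $R$ of rows, let $\kappa(v,v')=\prod_{l\in R}E[F_l(v)F_l(v')]$. Then $\kappa=1$ when $m=0$, and with respect to $\pi_S\otimes\pi_S$,

$$\int_{|J\cap J'|=m,\ r\le1/3}\kappa\le(Ck\delta^{1/2}/m)^m\quad(m\ge1),\qquad\int_{r>1/3}\kappa\le\varepsilon^{10}. \tag{7}$$

*Proof:* Disjoint supports use independent columns, which gives the first claim. An overlap of size $m$ has probability at most $\binom km(C\delta)^m$. All the bounds below on individual factors are at least 1, so they cover every choice of $R$.

Suppose that $r\le1/3$ and $m\ge1$. By (3), each row in $J\cap J'$ contributes at most $Ce^{\gamma^2/4}\le C\delta^{-1/2}$. Rows $a$ and $i$ each contribute at most $Ce^{r\gamma^2}\le C^m$.

A row that is tight for $v$ and free for $v'$, or conversely, contributes at most 1. Indeed, for $h$ in the tight interval,

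$$P(h'\ge b'\mid h)=\Phi\Big(\frac{|b'|-r|h|}{\sqrt{1-r^2}}\Big)\le\Phi(|b'|).$$

A row that is free for both contributes at most $1+Cre^{-3\gamma^2/4}\le1+Cr\delta$, by the covariance formula. These rows together contribute at most $C^m$. Multiplying the bounds proves the first inequality in (7).

Suppose that $r>1/3$, so $m>k/12$. The rows that are free for at least one vector contribute at most $(1-C\delta)^{-n}\le C^k$. By (3) and the bound on interval lengths, each of the other $m+2$ rows contributes at most

$$Ce^{\gamma^2/2}\big/\max\big(\sqrt{1-r^2},\,s_0\big),\qquad s_0=\varepsilon^2/n.$$

Fix $J,J',v$, and let $0<s\le1$. If $\sqrt{1-r^2}\le s$, then $v'$ is within $2s\sqrt k$ of a fixed segment of length $2\sqrt k$. Its $m$ shared coordinates therefore lie in one of $C/s$ balls of radius $4s\sqrt k$. This has probability at most $C^ks^{m-1}$. Summing over dyadic $s$ shows that $\max(\sqrt{1-r^2},s_0)^{-m-2}$ has mean at most $C^ks_0^{-3}$. By (5), the second integral in (7) is at most

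$$C^k\varepsilon^{-6}\sum_{m>k/12}(\delta e^{\gamma^2/2})^m\le C^k\varepsilon^{-6}\gamma^{-k/12}.$$

This is at most $\varepsilon^{10}$ once $\gamma$ is large in terms of $D$. □

For small $k$, Lemma 5.1 gives concentration directly. For large $k$ we reveal the rows one at a time, and must show that no single row destroys too much mass.

**Lemma 5.2.** Let $f\ge0$ be a square-integrable function of a standard Gaussian vector, with $Ef=1$ and Hermite components $f_d$. Let $T\ge1$, and let $b>0$ be less than a small absolute constant. Suppose that

$$\|f_d\|_2^2\le b\,9^{-d}+\beta_d\quad(d\ge1),\qquad\beta_d\ge0,\qquad\sum\beta_d\le be^{-3T}.$$

Then $X=\min(T,-\log f)$ satisfies $EX\ge0$ and $EX+EX^2\le Cb\log^4(1/b)$.

*Proof:* Shrinking the components of $f$ gives $p=1+\sum_{d\ge1}p_d$ with $\|p_d\|_2^2\le b9^{-d}$ and $\|f-p\|_2^2\le be^{-3T}$. Let $\psi(t)=P(|p|\le2e^{-t})$. By Chebyshev's inequality, $\psi(t)\le b/2$ for $t\ge2$.

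For independent Gaussian vectors $g,g'$, put $h(\varphi)=p(g\cos\varphi+g'\sin\varphi)$. Its $j$th Fourier coefficient involves only the $p_d$ with $d\ge|j|$, so its $L^2$ norm is at most $C3^{-|j|}$. Thus $h$ extends holomorphically from the unit circle to the annulus in (4), and its supremum there has bounded expectation.

The values $h(0)$ and $h(\pi/2)$ are independent. So, except with probability $\psi(t)^2+Ce^{-t}$, we have $|h|\le e^t$ on the annulus and $\max|h|\ge e^{-t}$ on the circle. Apply (4) to $e^{-t}h$. Since every $h(\varphi)$ has the law of $p$, averaging over $\varphi$ gives

$$\psi(t^2)\le\psi(t)^2+Ce^{-ct}\qquad(t\ge2).$$

Put $t_0=C\log(1/b)$ with $C$ large, and $t_{j+1}=t_j^2$. Induction gives $\psi(t_j)\le b^{2^j}/2$.

We have $P(f<1/2)\le4b$, and $P(X\ge t)\le\psi(t)+be^{-t}$ for $0\le t\le T$. Hence

$$E[X^2;f<1/2]\le Cbt_0^2+\sum_{j\ge0}(bt_0^4)^{2^j}\le Cb\log^4(1/b).$$

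Everywhere $X\ge1-f$. On $\{f\ge1/2\}$, both $X^2$ and $X-(1-f)$ are at most $C(f-1)^2$. On $\{f<1/2\}$ we have $X-(1-f)\le2X^2$. Since $E(1-f)=0$ and $\operatorname{Var}f\le b$, the lemma follows. □

*Proof of Theorem 5.1:* Put $V=\int\prod_lF_l\,d\pi_S$. We claim that

$$P(V<e^{-k})\le Cn^{-1/16}. \tag{8}$$

If $k\le n^{1/4}$, then $k\delta^{1/2}\le n^{-1/8}$. Lemma 5.1 gives $EV^2\le1+Cn^{-1/8}$. Since $EV=1$, (8) follows.

Suppose that $k>n^{1/4}$. Put $\rho=\delta^{1/4}$ and $T=\rho k\ge n^{1/16}$. Reveal the rows one at a time, choosing each uniformly from those that remain. With products taken over the first $t$ revealed rows, set

$$V_t=\int\prod F_l\,d\pi_S,\qquad U_t=\iint\omega(v,v')\prod F_l(v)F_l(v')\,d\pi_S\,d\pi_S,$$

$$\omega=n\,1_{\{m\ge T,\ r\le1/3\}}+\varepsilon^{-3}1_{\{r>1/3\}}.$$

Stop as soon as $V_t\le e^{-T}$ or $U_t>e^{-10T}$. By (7),

$$EU_t\le n\sum_{m\ge T}(C\delta^{1/4})^m+\varepsilon^7\le e^{-11T}.$$

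So the second reason for stopping occurs with probability at most $ne^{-T}$.

Before stopping, let $\langle\cdot\rangle$ denote the average over one or two independent vectors with law $V_t^{-1}\prod F_l\,d\pi_S$. Put $p_l=\langle1_{l\in B}\rangle$. Then $\langle\omega\rangle\le e^{-8T}$, and hence

$$\sum_lp_l^2=\langle m\rangle+2\le2T.$$

If row $l$ comes next, then $V_{t+1}/V_t=f:=\langle F_l(v)\rangle$. The Hermite coefficients $\alpha_d(v)$ of $F_l(v)$, for $d\ge1$, satisfy

$$|\alpha_d(v)|\le(3\gamma)^d(1_{l\in B}+C\delta),\qquad\alpha_d(v)^2\le Cn,\qquad\sum_d\alpha_d(v)^2\le\varepsilon^{-3}.$$

Moreover, $\|f_d\|_2^2=\langle r^d\alpha_d(v)\alpha_d(v')\rangle$. For pairs with $m<T$, use the first coefficient bound and $r\le4\rho$. For the remaining pairs, use the second bound if $r\le1/3$ and the third otherwise. This verifies the hypothesis of Lemma 5.2 with

$$b=C\rho\gamma^2(p_l^2+\delta^2),\qquad\sum\beta_d\le C\langle\omega\rangle\le be^{-3T}.$$

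Here $\log(1/b)\le C\gamma^2$. Let $X_t=\min(T,-\log f)$, and average also over the choice of $l$. The conditional mean of $X_t$ is nonnegative. Both it and the conditional second moment are at most

$$C\rho\gamma^{10}\Big(\min\Big(1,\frac{2T}{n-t}\Big)+\delta^2\Big).$$

The sum of these bounds over $t$ is at most $C\rho\gamma^{12}T\le T/4$.

By Doob's inequality, with probability at least $1-4/T$ all partial sums of the $X_t$, up to the stopping time, lie in $(-T/2,T/2)$. In that case no $X_t$ equals $T$, so the partial sums equal $-\log V_t$. The first reason for stopping therefore never occurs. This proves (8).

Apply (8) to 50 disjoint sets $S\subset S_j\setminus\{i\}$, each of size at least $n/4000$. Given columns $a$ and $i$, the 50 values of $V$ are independent. So one of them is at least $e^{-k}$, except with probability $Cn^{-3}$. Since $\pi_{S_j\setminus\{i\}}\ge c^k\pi_S$, the theorem follows. □

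## 6. The Matrices Above the Threshold

Let $W_0^\pm\subseteq W^\pm$ correspond to the regular witnesses, and put $Y^\pm=\int_{W_0^\pm}y\,d\nu$. We first show that the two signs give nearly the same sum of normals. We then show that no vector is nearly orthogonal to a substantial share of the normals for every admissible pair.

**Lemma 6.1.** With probability at least $1-C/n$, every admissible pair satisfies

$$\nu(W_0^+)\ge\lambda/2,\qquad\nu(W^\pm)\le n^4,\qquad|Y^+-Y^-|\le\varepsilon^{1/3}.$$

*Proof:* It suffices to obtain failure probability $Cn^{-3}$ for one pair. The middle bound follows from $E\nu(W^\pm)\le2$.

Fix $v$ and condition on $Mx$, which determines whether $v\in W^+$. In an orthonormal basis, the restriction of $M_{AB}$ to the orthogonal complement of $x_B$ is a square matrix of independent normal entries of variance 1. Its least singular value is below $t$ with probability at most $n^{3/2}t$, as one sees from the distance of each column to the span of the others. Hence $E\nu(W^+\setminus W_0^+)\le n^{3/2}/\Lambda$. Markov's inequality and Theorem 5.1 give the first bound.

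For the last bound, condition on columns $a,i$ as in Section 5. Let $\chi=1_{[\varepsilon,2\varepsilon]}-1_{[-2\varepsilon,-\varepsilon]}$. Expand $E|Y^+-Y^-|^2$ as a double integral over $v,v'$, and integrate over row $a$ first. Regularity does not involve this row, so its factor is

$$\Xi=E_a\big[\chi((Mx)_a)\,\chi((Mx')_a)\,y^Ty'\big].$$

The normals are affine in row $a$, with coefficients at most $n^C\Lambda$. Thus $|\Xi|\le n^C\Lambda^2$.

If $r\le1/3$, write $\Xi=\iint\chi(s)\chi(s')\Psi(s,s')\,ds\,ds'$. Here $\Psi$ is the joint density of $(Mx)_a$ and $(Mx')_a$ times the conditional mean of $y^Ty'$. Its gradient is at most $n^C\Lambda^2$ on $[-1,1]^2$. Since $\int\chi=0$, we obtain $|\Xi|\le n^C\Lambda^2\varepsilon^3$.

The normalization for row $a$ contributes at most $(Cn/\varepsilon)^2$. By Lemma 5.1, the other rows contribute at most $e^k$ over $r\le1/3$, and at most $\varepsilon^{10}$ over $r>1/3$. Therefore $E|Y^+-Y^-|^2\le e^{Ck}\varepsilon$, and Markov's inequality finishes the proof. □

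**Lemma 6.2.** Let $\tau=\varepsilon^{1/8}$. With probability at least $1-C/n$, there is no unit vector $q$ such that

$$\nu\{v\in W_0^+:|y^Tq|\le\tau\}\ge\lambda/4\quad\text{for every admissible pair.} \tag{9}$$

*Proof:* Put $\eta=n^{-10}$ and write $M=M^\circ+\eta H$, with $M^\circ$ and $H$ independent. The entries of $H$ with row in $S_0$ and column outside $S_0$ are independent standard normal, and its other entries are zero. Except with probability $C/n$,

- the entries of $M$ and $H$ are at most $n$ in absolute value;
- the diagonal entries of $M$ are at least $n^{-2}$ in absolute value;
- the $2\times2$ minors of $M$ are at least $n^{-10}$ in absolute value.

For $a\in S_0$ and $i\in S_j$ with $j\ge1$, let $R(a,i)$ be the set of $v$ such that the rows outside $S_0$ satisfy (6), $M_{AB}$ satisfies the regularity condition, and $(M^\circ x)_l\ge-n^{-7}$ for all $l\in S_0\setminus\{a\}$.

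This set is determined by $M^\circ$, and the bound on $H$ gives $W_0^+\subseteq R(a,i)$. Relaxing the free conditions changes their joint probability by a bounded factor. Dropping row $a$ changes the probability by a factor at most $Cn/\varepsilon$. So, except with probability $C/n$, we have $\nu(R(a,i))\le n^5/\varepsilon$ for all these pairs. Fix such an $M^\circ$.

Fix a unit vector $q'$. For $v\in R(a,i)$, let $\Delta$ be the distance from $u(q')_{S_j}$ to the line spanned by $x_{S_j}$. This too is determined by $M^\circ$. Put

$$N_{aj}(q')=\sum_{i\in S_j}\nu\{v\in R(a,i):\ (Mx)_a\in[\varepsilon,2\varepsilon],\ |y^Tq'|\le2\tau,\ \Delta\ge\tau^{1/2}\}.$$

Given $M^\circ$, these variables are independent, because $N_{aj}$ involves only $H_{aS_j}$. The pair $((Mx)_a,\,y^Tq')$ has density at most $1/(\eta^2\Delta)$. Hence $EN_{aj}\le4n^{26}\tau^{1/2}$, and

$$P(N_{aj}\ge\lambda/4)\le\tau^{1/3}.$$

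The probability that, for each $j$, at most one $a\in S_0$ has $N_{aj}<\lambda/4$ is therefore at most $(n\tau^{(n/2-1)/3})^{20}$. Sum this over a $\tau^2$-net of the unit sphere with at most $(3/\tau^2)^n$ points. The sum is less than $1/n$. We may thus assume that each net point has a $j$, and two indices $a\ne a'$ in $S_0$, with $N_{aj},N_{a'j}<\lambda/4$.

Now suppose that the three listed bounds hold and that $q$ satisfies (9). Take a nearest net point $q'$, with its $j,a,a'$. For every $i\in S_j$, (9) supplies a regular witness for $(a,i)$ with $|y^Tq'|\le2\tau$ and $\Delta<\tau^{1/2}$. For this witness,

$$u(q')=\alpha x+\beta e_a+O(\tau^{1/2}),\qquad|\alpha|\le\Lambda.$$

Multiplying by rows $i$ and $a$ of $M$, and using (6), gives

$$q'_i=\beta M_{ia}+O(n^2\tau^{1/2}),\qquad q'_a=\beta M_{aa}+O(n^2\tau^{1/2}).$$

Eliminating $\beta$, we find

$$q'_{S_j}=(q'_a/M_{aa})\,M_{S_ja}+O(n^C\tau^{1/2}).$$

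The same holds with $a'$ in place of $a$. The bound on the $2\times2$ minors forces both coefficients to be $O(n^C\tau^{1/2})$. Hence $|q_{S_j}|\le n^C\tau^{1/2}$.

Finally, take any $l\notin S_j$ and any $i\in S_j$. By (9), the pair $(l,i)$ has a regular witness with $|y^Tq|\le\tau$. Its set $A$ lies in $S_j$, so

$$|q_l|\le\tau+n^2\Lambda|q_{S_j}|.$$

Therefore $|q|\le n^C\Lambda\tau^{1/2}<1$, a contradiction. □

*Proof of Theorem 1.1:* (a) Assume the conclusions of Lemmas 6.1 and 6.2, and that the entries of $M$ are at most $n$ in absolute value. Let $\mathcal Y$ be the finite set of vectors $-sy$ given by the regular witnesses of both signs $s$, for all admissible pairs.

Suppose that a unit vector $q$ has $p^Tq<\varepsilon^{1/4}$ for every $p\in\mathcal Y$. Then $y^Tq>-\varepsilon^{1/4}$ on $W_0^+$, and $y^Tq<\varepsilon^{1/4}$ on $W_0^-$. For every admissible pair, Lemma 6.1 gives

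$$\int_{W_0^+}|y^Tq|\,d\nu\le q^TY^++2n^4\varepsilon^{1/4}\le\varepsilon^{1/3}+3n^4\varepsilon^{1/4}\le\tau\lambda/4.$$

Since $\nu(W_0^+)\ge\lambda/2$, this implies (9), contrary to Lemma 6.2.

The convex hull of $\mathcal Y$ therefore contains the ball of radius $\varepsilon^{1/4}$ about the origin. By Carathéodory's theorem, the $2n$ points $\pm\varepsilon^{1/4}e_l$ lie in the convex hull of at most $2n(n+1)$ members of $\mathcal Y$. Every unit vector $q$ satisfies

$$p^Tq\ge\varepsilon^{1/4}/\sqrt n\ge\varepsilon^{1/3}$$

for one of these members $p$. By Lemma 4.1, the corresponding complementary cones cover $R^n$.

(b) This was proved in Section 3.

(c) The upper bound was proved in Section 3. For the lower bound, (2) and part (a) give

$$P_0(M\in Q)\ge P_{C_*/\sqrt n}(M\in Q)^2\,e^{-C_*^2n}\ge\tfrac12e^{-C_*^2n}.\qquad\square$$
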